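# Link Functions in Nonnegative Matrix Approximation: A Schoenberg Theorem and Optimal Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a link function $h$ act entrywise on a product $BC$ of nonnegative matrices with inner dimension $r$. We ask how well $h(BC)$ can be approximated by a plain nonnegative product of larger inner dimension $K$. The answer resembles Schoenberg's theorem on positive semidefinite matrices. For continuous links on $[0,1]$, polynomial $K$ gives arbitrarily small entrywise error exactly when $h$ is a power series with nonnegative coefficients. Every other link needs $K\ge\exp(\Omega(r^{1/3}))$. Between these ranges, the worst-case error converges to the distance from $h$ to the cone of such series.

For sparse random factors and general convex losses, we compute the limit of the globally optimal error. It descends a staircase at the powers of $r$ and then stays constant until $K=\exp(\Theta(\sqrt r))$. For a random Boolean product under squared loss, rank $\exp(o(\sqrt r))$ does no better than rank $r+1$. Finally, for exact factorization, every continuous link other than a polynomial with nonnegative coefficients can raise the nonnegative rank to $\exp(\Omega(r))$.

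**Keywords:** Nonnegative matrix factorization, link functions, nonnegative rank, absolutely monotone functions, Bregman divergence, set disjointness.

## 1 Introduction

Nonnegative matrix approximation (NNMA) describes a data matrix as a sum of nonnegative parts [Lee and Seung, 1999]. In many data sets, however, the parts do not simply add. Intensities saturate, counts are compressed by a square root, and a Boolean matrix records only whether a row and a column have some part in common. Sra and Dhillon [2006] brought such data into NNMA through an entrywise *link function* $h$:

$$A=h(BC),\qquad B\in\mathbb R_+^{M\times r},\quad C\in\mathbb R_+^{r\times N}.$$

In ordinary low-rank approximation a link adds little expressive power. If $h$ is close to a polynomial of degree $d$, then $A$ is close to a matrix of rank $O(r^d)$. This argument fails for NNMA, because the polynomial may have negative coefficients. We are led to the following question: *which links can be replaced by additional nonnegative parts, and what is the error of the best replacement?*

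The replacement may depend on $B$ and $C$ in any way. Finding an optimal NNMA is NP-hard even at rank two [Vandaele, 2026]. Nevertheless, we show that the optimal error is governed by a convex problem in a function of one variable.

### 1.1 Main contributions

1. **Worst-case inputs.** We classify the links that can be absorbed at polynomial rank, and find the limiting error of all the others (Theorem 1).
2. **Random inputs.** For sparse random factors we determine the limiting optimal value of NNMA at all ranks outside the transition windows, up to nearly the size of the matrix (Theorem 5). Squared error and KL-divergence are included.
3. **Optimal approximants.** For nondecreasing concave links and squared error in this random model, every near-optimal approximant is close to an affine function of the hidden product $BC$, over a subexponential range of ranks (Corollary 9).
4. **Exact factorization.** We extend the exponential lower bound for unique disjointness to every function of the intersection size that has a negative forward difference of any order. This classifies links for exact factorization (Theorem 10).

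### 1.2 Summary of the remainder

Section 2 states the two approximation problems, and Section 3 solves them. Section 4 works out examples. Section 5 reviews earlier work and credits the ideas we use. Section 6 treats exact factorization.

## 2 Problem formulation

The nonnegative rank $\operatorname{rank}_+X$ is the least number of nonnegative rank-one matrices that sum to $X$. We write $\|X\|_\infty$ for the largest absolute entry, $\operatorname{avg}$ for an average over entries, and $\mathbb N=\{0,1,\dots\}$. A *rectangle* is a product of a set of rows and a set of columns.

We use two tail bounds repeatedly. By Hoeffding's inequality, an average of $s$ independent variables in $[-1,1]$ exceeds its mean by $\epsilon$ with probability at most $e^{-\epsilon^2s/2}$. If $S$ is binomial with mean at most $\mu$, then $\mathbb E e^S\le e^{2\mu}$, so

$$\mathbb P(S\ge2\mu+t)\le e^{-t}.\tag{2.1}$$

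### 2.1 Absolutely monotone links

Let $\mathcal A$ be the cone of polynomials with nonnegative coefficients. If $g\in\mathcal A$ has degree $d$, expansion into monomials gives

$$\operatorname{rank}_+g(BC)\le\binom{r+d}{d}.\tag{2.2}$$

Let $\operatorname{dist}(h,\mathcal A)$ be the uniform distance on $[0,1]$. For continuous $h$, it vanishes exactly when $h$ is *absolutely monotone*, that is, a power series with nonnegative coefficients on $[0,1]$. Indeed, a uniformly convergent sequence in $\mathcal A$ has bounded coefficients. A coefficientwise limit represents $h$ on $[0,1)$, and by continuity at $1$.

A sequence $a$ has forward differences $\Delta^ka(0)=\sum_{m\le k}(-1)^{k-m}\binom km a(m)$, and

$$a(m)=\sum_k\Delta^ka(0)\binom mk.\tag{2.3}$$

The Bernstein polynomials $h_k(z)=\mathbb E\,h(\mathrm{Bin}(k,z)/k)$ converge uniformly to $h$. They connect differences with coefficients through

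$$\mathbb E\binom{\mathrm{Bin}(k,z)}{t}=\binom kt z^t.\tag{2.4}$$

### 2.2 The problems

The first problem concerns the worst case. For continuous $h:[0,1]\to\mathbb R_+$, determine

$$\operatorname{err}_h(r,K)=\sup_{Z}\ \inf_{\operatorname{rank}_+X\le K}\|h(Z)-X\|_\infty,\tag{Q1}$$

where $Z$ ranges over matrices of any size with entries in $[0,1]$ and $\operatorname{rank}_+Z\le r$.

The second concerns the usual summed objectives on a random input. Fix $\lambda>0$. Let $B$ and $C$ have independent Bernoulli entries with mean $p=\sqrt{\lambda/r}$, and put $Z=BC$. Determine

$$\operatorname{opt}=\inf_{\operatorname{rank}_+X\le K}\ \frac1{MN}\sum_{ij}L(z_{ij},x_{ij}).\tag{Q2}$$

Here $L(m,x)$ is the loss for approximating $h(m)$ by $x$. Let $\xi$ be Poisson with mean $\lambda$, and put $\nu(m)=\mathbb P(\xi=m)$. We assume the following.

* $L(m,\cdot)$ is nonnegative and convex on $(0,\infty)$. It is extended to $0$ by its limit, which may be infinite.
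* $\mathbb E L(\xi,x)<\infty$ for every $x>0$.
* $L(m,x)\ge c_0x-L_0(m)$ for some $c_0>0$ and some $L_0\geq0$ with $\mathbb EL_0(\xi)<\infty$.

These assumptions hold for $(h(m)-x)^2$, $|h(m)-x|$ and $\mathrm{KL}(h(m);x)$ whenever $h\ge0$ and $\mathbb Eh(\xi)^2<\infty$. They hold for every Bregman divergence $D_\varphi(x;h(m))$ on $(0,\infty)$ if $h$ takes values in a compact subset of $(0,\infty)$.

## 3 Methods for solution

### 3.1 Solution of (Q1)

**Theorem 1 (Worst-case error).** *Let $h:[0,1]\to\mathbb R_+$ be continuous and let $\kappa>0$. There are $d\in\mathbb N$ and $c_1,c_2>0$ such that, for all large $r$:*

*(a) $\operatorname{err}_h(r,K)\le\operatorname{dist}(h,\mathcal A)+\kappa$ if $K\ge\binom{r+d}d$;*

*(b) $\operatorname{err}_h(r,K)\ge\operatorname{dist}(h,\mathcal A)-\kappa$ if $K\le\exp(c_1r^{1/3})$;*

*(c) $\operatorname{err}_h(r,K)\le\kappa$ if $K\ge\exp(c_2\sqrt r\log r)$.*

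The main assertion is (b). We first show that control of first differences yields control of all differences. We then build a bounded matrix to which this applies.

#### 3.1.1 From first differences to all differences

For a distribution $\alpha$, write $\alpha(u)$ for the mean of $u$.

**Definition 2 (Gadget).** *An $(\epsilon,\eta)$-gadget consists of a matrix $\Gamma$ over $\mathbb N$, a random variable $\omega$, and distributions $\alpha^0,\alpha^1$ on rows and $\beta^0,\beta^1$ on columns that depend on $\omega$, with these properties.*

1. *Draw $\omega$, and then $(x,y)$ from $\alpha^s\otimes\beta^t$. Always $\Gamma(x,y)\le1$. If $s=t$, then $\Gamma(x,y)=s$ with probability at least $1-\epsilon$.*
2. *If $u,v\ge0$ and $u(x)v(y)\le1$ wherever $\Gamma(x,y)\le1$, then*
$$\mathbb E\big[|\alpha^1(u)-\alpha^0(u)|\,\beta^0(v)\big]\le\epsilon\,\mathbb E\big[(\alpha^0(u)+\alpha^1(u))\,\beta^0(v)\big]+\eta.$$
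*The same holds with rows and columns exchanged.*

For $k$-tuples of rows and columns, put $\Gamma_k(\mathbf x,\mathbf y)=\sum_{j=1}^k\Gamma(x_j,y_j)$.

**Lemma 3 (Higher differences).** *Let $\Gamma$ be an $(\epsilon,\eta)$-gadget and let $a:\{0,\dots,k\}\to\mathbb R_+$. Suppose that $\operatorname{rank}_+X\le\epsilon/\eta$ and that $|X-a(\Gamma_k)|\le\delta$ wherever $\Gamma_k\le k$. Put $H=\max a+\delta$. Then there are $\gamma_0,\dots,\gamma_k\ge0$ with*

$$\Big|a(m)-\sum_t\gamma_t\binom mt\Big|\le\delta+7\cdot64^k\epsilon H\qquad(0\le m\le k).$$

*Proof.* Write $X=\sum_\ell u_\ell v_\ell^T$ with at most $\epsilon/\eta$ nonnegative terms. Draw $\omega_1,\dots,\omega_k$ independently. For $S\subseteq[k]$, let $\alpha^S$ be the product distribution that uses $\alpha^1$ in the blocks of $S$ and $\alpha^0$ elsewhere. Define $\beta^S$ likewise, and put

$$f_\ell(S)=\alpha^S(u_\ell),\qquad g_\ell(S)=\beta^S(v_\ell).$$

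Property 1 gives $\sum_\ell f_\ell(R)g_\ell(R')\le H$ for all $R,R'$.

Let $j\notin R\cup R'$. Condition on the $\omega_i$ with $i\ne j$, and average $u_\ell$ and $v_\ell$ over those blocks according to $R$ and $R'$. The resulting functions on block $j$ have product at most $H$ wherever $\Gamma\le1$. Applying property 2 and summing over $\ell$ gives

$$\sum_\ell\mathbb E\big[|f_\ell(R\cup\{j\})-f_\ell(R)|\,g_\ell(R')\big]\le3\epsilon H.\tag{3.1}$$

The same bound holds with $f$ and $g$ exchanged.

Let $\hat f(S)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}f(R)$ be the Möbius transform, so that $f(R)=\sum_{S\subseteq R}\hat f(S)$. Put

$$\tau_\ell=\sum_{S\ne S'}|\hat f_\ell(S)\hat g_\ell(S')|.$$

If $j\in S\setminus S'$, then $|\hat f_\ell(S)\hat g_\ell(S')|$ is bounded by a sum of at most $4^k$ terms of the form in (3.1). The case $j\in S'\setminus S$ is symmetric. Hence

$$\sum_\ell\mathbb E\tau_\ell\le3\cdot16^k\epsilon H.$$

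Now fix $\ell$ and all the $\omega_i$, and drop the subscript. The matrix $[\hat f(S)\hat g(S')]$ has rank at most one. Its diagonal entries $q_S$ therefore satisfy

$$|q_Sq_{S'}|=|\hat f(S)\hat g(S')|\,|\hat f(S')\hat g(S)|\le\tau^2\qquad(S\ne S').$$

So at most one of them exceeds $\tau$ in absolute value. Moreover,

$$0\le f([k])g([k])\le\sum_Sq_S+\tau.$$

Together these facts give $q_T\ge-2^k\tau$ for every $T$. The Möbius coefficient at $T$ of $R\mapsto f(R)g(R)$ is thus

$$\sum_{S\cup S'=T}\hat f(S)\hat g(S')\ge q_T-\tau\ge-2^{k+1}\tau.$$

Let $\Pi(S)=\sum_\ell\mathbb Ef_\ell(S)g_\ell(S)$. We have shown that $\hat\Pi(T)\ge-6\cdot32^k\epsilon H$ for all $T$. Property 1 gives $|\Pi(S)-a(|S|)|\le\delta+k\epsilon H$.

The average of $\Pi$ over sets of size $m$ is $\sum_t\gamma'_t\binom mt$, where $\gamma'_t$ is the average of $\hat\Pi$ over sets of size $t$. Replacing $\gamma'_t$ by $\gamma_t=\max(\gamma'_t,0)$ changes this sum by at most $6\cdot64^k\epsilon H$. □

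#### 3.1.2 A bounded gadget

Problem (Q1) requires every entry of $Z$ to lie in $[0,1]$. We therefore need a gadget with no entry above one.

**Lemma 4 (Bounded gadget).** *Fix $0<\epsilon<1$. For all large $n$ there is an $(\epsilon,e^{-\epsilon^2n/9})$-gadget $\Gamma$ with entries in $\{0,1\}$, and a matrix $\tilde\Gamma$ with entries in $[0,1]$, such that*

$$\|\Gamma-\tilde\Gamma\|_\infty\le4\epsilon,\qquad\operatorname{rank}_+\tilde\Gamma\le\lceil25n^3/\epsilon^3\rceil.$$

*Proof.* Take $8^n$ rows, $8^n$ columns and $Q=4^n$ colors. Give each row and each column $n$ independent uniform colors $\chi_1,\dots,\chi_n$. Row $x$ and column $y$ *agree at $i$* if $\chi_i(x)=\chi_i(y)$. A row is *bad* if it agrees with some column at two or more positions. Let $\Gamma(x,y)$ be zero if $x$ is bad, and the number of agreements otherwise.

For $\sigma\in\{\pm1\}^{n\times Q}$, put

$$W_\sigma(x)=\frac1n\sum_i\Big(\sigma_{i,\chi_i(x)}-\frac1Q\sum_q\sigma_{iq}\Big).$$

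The following statements hold with probability tending to one.

* **(E1)** Every class $\{x:\chi_i(x)=q\}$ has size $2^n/(1+\epsilon')$ for some $|\epsilon'|\le\epsilon/2$. This follows from Chernoff's bound and a union bound.
* **(E2)** At most a fraction $\epsilon/2$ of the rows are bad, and at most a fraction $\epsilon$ of the pairs agree anywhere. Indeed, the expected fractions are at most $n^22^{-n}$ and $n/Q$.
* **(E3)** For every $\sigma$, the fraction of rows with $W_\sigma>\epsilon/2$ is at most $2e^{-\epsilon^2n/8}+n2^{-n}$. To see this, apply Hoeffding's inequality to one row, then (2.1) with $t=nQ$, and then a union bound over the $2^{nQ}$ choices of $\sigma$.

Fix colors for which these statements hold, with (E1) and (E3) also holding for columns. Let $\omega=(i,q)$ be uniform. Let $\alpha^0,\beta^0$ be uniform on all rows and all columns. Let $\alpha^1,\beta^1$ be uniform on those with $\chi_i=q$. Property 1 follows from (E1) and (E2).

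For property 2, we may rescale so that $0\le u,v\le1$. Put $\bar u=\alpha^0(u)$ and $u_{iq}=2^{-n}\sum_{\chi_i(x)=q}u(x)$. Then $\mathbb Eu_{iq}=\bar u$, and (E1) gives $\mathbb E|\alpha^1(u)-u_{iq}|\le\epsilon\bar u/2$. Let $\sigma_{iq}$ be a sign of $u_{iq}-\bar u$. Since $W_\sigma\le2$, (E3) gives

$$\mathbb E|u_{iq}-\bar u|=\alpha^0(uW_\sigma)\le\tfrac\epsilon2\bar u+4e^{-\epsilon^2n/8}+2n2^{-n}.$$

Adding the two bounds and multiplying by $\beta^0(v)\le1$ proves property 2 for large $n$. Columns are treated in the same way.

To construct $\tilde\Gamma$, draw $t=\lceil25n^3/\epsilon^3\rceil$ independent rectangles. For each one, choose a uniform position $i$, and select each color independently with probability $\theta=\epsilon/n$. The rectangle consists of the rows that are not bad, and the columns, whose $i$th color was selected.

If $x$ is not bad, the number of rectangles containing $(x,y)$ is binomial with mean

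$$\mu\big(\Gamma(x,y)+(n-\Gamma(x,y))\theta\big),\qquad\mu=t\theta/n\ge25n/\epsilon^2.$$

This mean is at most $2\mu$. By Bernstein's inequality, the count deviates from it by more than $\epsilon\mu$ with probability at most $2e^{-\epsilon^2\mu/5}\le2e^{-5n}$. There are $64^n$ pairs, so for some outcome no such deviation occurs. The counts divided by $\mu$ are then within $2\epsilon$ of $\Gamma$. Dividing further by $1+2\epsilon$ gives $\tilde\Gamma$. □

#### 3.1.3 Proof of Theorem 1

Let $\operatorname{osc}$ be the modulus of continuity of $h$. Part (a) follows from (2.2).

*Part (b).* Choose $k$ with $\|h-h_k\|_\infty\le\kappa/3$. Then choose $\epsilon$ with

$$\operatorname{osc}(4\epsilon)\le\kappa/3,\qquad7\cdot64^k\epsilon\,(2\max h+\kappa)\le\kappa/3.$$

Apply Lemma 4 with the largest $n$ satisfying $k\lceil25n^3/\epsilon^3\rceil\le r$. Since $n=\Theta(r^{1/3})$, we have $\epsilon/\eta\ge\exp(c_1r^{1/3})$ for some $c_1>0$ and all large $r$. The matrix

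$$Z(\mathbf x,\mathbf y)=\frac1k\sum_j\tilde\Gamma(x_j,y_j)$$

is allowed in (Q1), and it lies within $4\epsilon$ of $\Gamma_k/k$.

Let $\operatorname{rank}_+X\le\epsilon/\eta$, and put $\delta=\|h(Z)-X\|_\infty$. We may assume $\delta\le\max h$, because $\operatorname{dist}(h,\mathcal A)\le\max h$. Apply Lemma 3 with $a(m)=h(m/k)$ and error $\delta+\kappa/3$. It gives $\gamma_t\ge0$ such that $\sum_t\gamma_t\binom mt$ is within $\delta+2\kappa/3$ of $h(m/k)$ for all $m\le k$.

Average over $m\sim\mathrm{Bin}(k,z)$. By (2.4), $h_k$ is within $\delta+2\kappa/3$ of a member of $\mathcal A$. Hence $\operatorname{dist}(h,\mathcal A)\le\delta+\kappa$.

*Part (c).* Write $Z=BC\neq0$ and delete the inner indices at which $B$ vanishes. Let $w$ maximize $\sum_a\log w_a$ over the convex hull of the rows of $B$. Rescale the inner indices so that every $w_a=r^{-1/2}$. Optimality of $w$ gives $\|b\|_1\le\sqrt r$ for every row $b$ of $B$. Since $\langle w,c\rangle\le1$, also $\|c\|_1\le\sqrt r$ for every column $c$ of $C$.

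Fix $\delta>0$. For a pair $(b,c)$, form a random record with three parts:

* the set $S=\{a:c_a>1\}$, which has at most $\sqrt r$ elements;
* the numbers $b_a$ for $a\in S$, rounded down to multiples $\tilde b_a$ of $\delta/\sqrt r$;
* $q=\lceil\sqrt r/\delta^2\rceil$ independent samples $a_1,\dots,a_q$, each equal to $a$ with probability $b_a/\sqrt r$ and blank otherwise.

Let $\hat z$ be the number

$$\sum_{a\in S}\tilde b_ac_a+\frac{\sqrt r}q\sum_{l:\,a_l\notin S}c_{a_l},$$

clipped to $[0,1]$, where blanks contribute zero. The first sum is within $\delta$ of $\sum_{a\in S}b_ac_a$. The second is unbiased for the remaining terms and has variance at most $(\sqrt r/q)\langle b,c\rangle\le\delta^2$. Thus $\mathbb E|\hat z-\langle b,c\rangle|\le2\delta$.

By Markov's inequality, $X(b,c)=\mathbb Eh(\hat z)$ is within $\operatorname{osc}(\sqrt\delta)+2\sqrt\delta\max h$ of $h(\langle b,c\rangle)$. This is at most $\kappa$ for small $\delta$.

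Each possible record contributes to $X$ a nonnegative function of $b$ times a nonnegative function of $c$. There are $\exp(O_\delta(\sqrt r\log r))$ records. □

### 3.2 Solution of (Q2)

Let $\mathcal C_d$ be the cone of sequences $g(m)=\sum_{k\le d}\gamma_k\binom mk$ with all $\gamma_k\ge0$. Define

$$v_d=\inf_{g\in\mathcal C_d}\mathbb EL(\xi,g(\xi)),\qquad v_\infty=\inf_dv_d,\qquad v_*=\mathbb E\inf_xL(\xi,x).$$

The first is a convex program in $d+1$ variables. The last is zero for all the losses listed in §2.2.

**Theorem 5 (Error at each rank).** *Let $r\to\infty$. Let $M,N,K$ depend on $r$, with $n=\min(M,N)\to\infty$ and $K\log^2n=o(n)$. Then $\mathbb E|\operatorname{opt}-v|\to0$, where $v$ is as follows.*

| Case | Rank | Limit $v$ |
|---|---|---|
| (a) | $\sum_{k\le d}\binom rk\le K=o(r^{d+1})$ | $v_d$ |
| (b) | $\log K/\log r\to\infty$ and $\log K=o(\sqrt r)$ | $v_\infty$ |
| (c) | $\log K/\sqrt r\to\infty$ | $v_*$ |

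It suffices to prove

$$\limsup\mathbb E\operatorname{opt}\le v\qquad\text{and}\qquad\mathbb E(v-\operatorname{opt})_+\to0.$$

The second statement will use only the upper restrictions on $K$.

Each $z_{ij}$ is $\mathrm{Bin}(r,\lambda/r)$. Hence $\mathbb P(z_{ij}=m)$ converges to $\nu(m)$ and is at most $e^\lambda\nu(m)$. Consequently,

$$\operatorname{avg}f(z_{ij})\to\mathbb Ef(\xi)\quad\text{in mean, whenever }\mathbb E|f(\xi)|<\infty.\tag{3.2}$$

For bounded $f$ the variance is $O(1/n)$, and the general case follows by truncation.

#### 3.2.1 Upper bounds

The identity

$$\binom{z_{ij}}k=\sum_{|S|=k}\ \prod_{a\in S}b_{ia}\prod_{a\in S}c_{aj}$$

shows that $\operatorname{rank}_+g(Z)\le\sum_{k\le d}\binom rk$ for $g\in\mathcal C_d$. With (3.2), this proves the upper bounds in (a) and (b).

For (c), place the $r$ inner indices at leaves of a complete binary tree with fewer than $2r$ leaves. Given a row $b$ and a column $c$, call a node *active* if it is the root, or if both vectors have a one among its leaves. Visit the active internal nodes in breadth-first order. At each, record four bits stating which children contain a one of $b$ and which contain a one of $c$.

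The pairs with a given record form a rectangle, and the record determines $\langle b,c\rangle$. The expected number of active nodes is at most

$$1+\sum_{w=1,2,4,\dots}\frac{2r}w\min(1,p^2w^2)=O(\sqrt r).$$

With probability $1-o(1)$, the record is therefore *short*, meaning of length at most $\log_2K-1$. There are at most $K-1$ short records.

Given $\epsilon>0$, choose $\theta>0$ and $g:\mathbb N\to[\theta,1/\theta]$ with $\mathbb EL(\xi,g(\xi))\le v_*+\epsilon$. Let $x_{ij}=g(z_{ij})$ if the record is short, and $x_{ij}=\theta$ otherwise. Then $X$ is a constant matrix plus at most $K-1$ nonnegative multiples of rectangle indicators. The variables $L(z_{ij},\theta)$ are uniformly integrable, so the expected loss is at most $v_*+\epsilon+o(1)$.

#### 3.2.2 Large rectangles

Define test functions

$$\phi_k(m)=(-1)^{k-m}\binom km\Big/\nu(m),$$

which vanish for $m>k$. They satisfy $\sum_m\phi_k(m)\nu(m)g(m)=\Delta^kg(0)$. Since $\mathbb P(\xi+t=m)/\nu(m)=t!\,\lambda^{-t}\binom mt$, we have

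$$\mathbb E\phi_k(\xi+t)\ge0\qquad\text{for all }k,t\in\mathbb N.\tag{3.3}$$

The next lemma expresses that restriction to a large rectangle can only add an independent shift to the Poisson law. Let $b,c\in\{0,1\}^r$ have independent Bernoulli$(p)$ coordinates, and put $z=\langle b,c\rangle$.

**Lemma 6 (Poisson shifts).** *Let $R=F\times G$ be rectangles in $\{0,1\}^r\times\{0,1\}^r$, along any sequence $r\to\infty$.*

*(a) If $\log(1/\mathbb P(R))=o(\sqrt r)$, then $\liminf\mathbb E[\phi_k(z)\mid R]\ge0$ for every $k$.*

*(b) If $r^{d+1}\mathbb P(R)\to\infty$, then $\mathbb E[\phi_k(z)\mid R]\to0$ for every $k>d$.*

*Proof.* (a) Put $\phi=-\phi_k/\max|\phi_k|$ and fix $0<\epsilon<1$. Choose integers $s=o(\sqrt r)$ with $\log r+\log(1/\mathbb P(R))=o(s)$. Draw independent copies $b_1,\dots,b_s,c_1,\dots,c_s$, and let

$$T=s^{-2}\sum_{ij}\phi(\langle b_i,c_j\rangle).$$

Call a coordinate *simple* if it is zero in all $2s$ vectors, or if it equals one in exactly one $b_i$ and exactly one $c_j$. A coordinate fails to be simple with probability at most $2sp=o(1)$. By (2.1), for large $r$ there are $r'\ge(1-\epsilon)r$ simple coordinates, except with probability $e^{-\epsilon r/2}$.

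Condition on the positions and values of the other coordinates. Then $\langle b_i,c_j\rangle=t_{ij}+Y_{ij}$ with fixed $t_{ij}\in\mathbb N$. The $Y_{ij}$ are cell counts in $r'$ independent trials, each of which falls in a given cell with probability

$$q=\frac{p^2}{(1-p)^2+s^2p^2}.$$

For large $r$ we have $|r'q-\lambda|\le2\epsilon\lambda$.

Suppose that the number of trials were Poisson with mean $r'$. The $Y_{ij}$ would then be independent Poisson variables with mean $r'q$, and (3.3) would give $\mathbb E\phi(t_{ij}+Y_{ij})\le4\epsilon\lambda$. Hoeffding's inequality would apply to $T$. A Poisson variable with mean $r'$ equals $r'$ with probability at least $1/(e\sqrt{r'})$. In the original experiment, therefore,

$$\mathbb P\big(T>(1+4\lambda)\epsilon\big)\le e\sqrt r\,e^{-\epsilon^2s^2/2}+e^{-\epsilon r/2}=o\big(\mathbb P(R)^s\big).$$

The event that every $b_i\in F$ and every $c_j\in G$ has probability $\mathbb P(R)^s$. Conditional on it, $T$ has mean $\mathbb E[\phi(z)\mid R]$. This mean is thus at most $(1+4\lambda)\epsilon+o(1)$, which proves (a).

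(b) By passing to subsequences, we may assume that $\mathbb P(z=m\mid R)\to\rho(m)$ for every $m$. For fixed $w\in(-1,0)$, put

$$\Lambda_w=\prod_a\big(1+w(b_a-p)(c_a-p)\big)=\sum_{S\subseteq[r]}\big(wp(1-p)\big)^{|S|}e_S(b)e_S(c).$$

Here $e_S(b)=\prod_{a\in S}\big((b_a-p)/\sqrt{p(1-p)}\big)$ is the orthonormal Fourier basis. By Parseval and Cauchy–Schwarz, the terms with $|S|>d$ contribute at most $p^{d+1}/\sqrt{\mathbb P(R)}=o(1)$ in absolute value to $\mathbb E[\Lambda_w\mid R]$. This conditional mean is thus a polynomial in $w$ of degree at most $d$, up to $o(1)$.

On the other hand, writing $|b|$ for the number of ones,

$$\Lambda_w=(1+w(1-p)^2)^z\,(1-wp(1-p))^{|b|+|c|-2z}\,(1+wp^2)^{r-|b|-|c|+z}.$$

Except with probability $\exp(-\Omega(r^{1/4}))$, both $p|b|$ and $p|c|$ lie within $r^{-1/8}$ of $\lambda$. The exceptional event is negligible even after conditioning on $R$, because $0\le\Lambda_w\le e^{p(|b|+|c|)}$ has bounded second moment.

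Outside that event, $\Lambda_w=e^{-\lambda w}(1+w)^z+o(1)$ uniformly. This follows from the last display for bounded $z$, and both expressions are $O((1+w/2)^z)$.

Putting $y=1+w$, we conclude that

$$e^{\lambda(1-y)}\sum_m\rho(m)y^m$$

is a pointwise limit on $(0,1)$ of polynomials of degree at most $d$. It is therefore such a polynomial. Its coefficient of $y^k$ is $(\lambda^k/k!)\sum_m\phi_k(m)\rho(m)$, which must vanish for $k>d$. □

#### 3.2.3 From rectangles to approximants

An approximant is chosen after the sample has been seen. We therefore need Lemma 6 to hold for all large submatrices at once.

**Lemma 7 (Sampling).** *Let $b_1,\dots,b_n,c_1,\dots,c_n$ be independent with law $\mu$ on a finite set, and let $\Phi$ be a function of pairs with $|\Phi|\le1$. Let $0<\epsilon\le1/8$ and $n\ge4/\epsilon$. Put $q=\lceil8\epsilon^{-2}\log n\rceil$ and $t=(q+1)\log n$.*

*With probability at least $1-2/n$, the following holds. Whenever $|I|,|J|\ge2t/\epsilon$ and $\Phi(b_i,c_j)$ averages at least $8\epsilon$ over $I\times J$, there are sets $F,G$ with*

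$$\mu(F)\mu(G)\ge\frac{\epsilon^2|I||J|}{4n^2},\qquad\mathbb E[\Phi\mid F\times G]\ge\epsilon.$$

*Proof.* For a set or tuple $P$ of column indices, let $\Phi_P(b)$ be the average of $\Phi(b,c_j)$ over $j\in P$. For $P\in[n]^q$, define

$$F_P=\{b:\Phi_P(b)\ge5\epsilon\},\qquad G_P=\{c:\mathbb E[\Phi(b,c)\mid b\in F_P]\ge\epsilon\},$$

with $G_P$ empty if $\mu(F_P)=0$. Both sets depend only on the columns in $P$.

By (2.1) and a union bound, with probability at least $1-2/n$ the following holds for every $P$. At most $2n\mu(F_P)+t$ of the $b_i$ lie in $F_P$, and at most $2n\mu(G_P)+t+q$ of the $c_j$ lie in $G_P$. Fix such a sample, and take $I,J$ as in the statement.

Draw $P$ uniformly from $J^q$, and let $E=\{b:|\Phi_P(b)-\Phi_J(b)|>\epsilon\}$. Each $b$ lies in $E$ with probability at most $2n^{-4}$. Hence for some $P$, the set $E$ contains no $b_i$ and has $\mu(E)\le n^{-2}$. Put $F=F_P$ and $G=G_P$.

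At least $2\epsilon|I|$ indices $i$ satisfy $\Phi_J(b_i)\ge6\epsilon$, and these $b_i$ lie in $F$. So $\mu(F)\ge\epsilon|I|/(2n)\ge1/n$. Since $\Phi_J\ge4\epsilon$ on $F\setminus E$,

$$\mathbb E[\Phi_J(b)\mid b\in F]\ge4\epsilon-2/n\ge3\epsilon.$$

Consequently, at least $2\epsilon|J|$ of the $c_j$ lie in $G$, and $\mu(G)\ge\epsilon|J|/(2n)$. The conditional mean on $F\times G$ is at least $\epsilon$ by the definition of $G$. □

**Lemma 8 (Trimming).** *Let $X$ be $n\times n$ with $\operatorname{rank}_+X\le K$, and let $s,\theta>0$. There is a nonnegative combination $X'\le X$ of indicators of rectangles $I\times J$, each with $|I|,|J|\ge s$ and $|I||J|\ge\theta n^2$, such that*

$$\operatorname{avg}\min(X-X',1)\le\frac{2Ks}n+2\sqrt{K\theta\operatorname{avg}X}.$$

*Proof.* Consider one term $uv^T$ of $X$. Order the indices so that $u$ and $v$ decrease, and set $u_{n+1}=v_{n+1}=0$. Then

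$$uv^T=\sum_{k,l}(u_k-u_{k+1})(v_l-v_{l+1})\mathbf 1_{[k]\times[l]}.$$

Discard the summands with $\min(k,l)<s$. This affects at most $2sn$ entries.

Also discard those with $kl<\theta n^2$. Their sum $W$ is at most $uv^T$ and vanishes unless $ij<\theta n^2$. Summing over such pairs $(i,j)$,

$$\sum\min(w_{ij},1)\le\sum\sqrt{u_iv_j}\le\Big(\sum u_i\sqrt{i/j}\Big)^{1/2}\Big(\sum v_j\sqrt{j/i}\Big)^{1/2}\le2n\sqrt{\theta\|u\|_1\|v\|_1}.$$

The last step uses $\sum_{j\le y}j^{-1/2}\le2\sqrt y$. Thus $\operatorname{avg}\min(W,1)\le2\sqrt{\theta\operatorname{avg}(uv^T)}$. Sum over the $K$ terms, using subadditivity of $\min(\cdot,1)$ and Cauchy–Schwarz. □

#### 3.2.4 Lower bounds

In case (c), apply (3.2) to $\inf_xL(m,x)$.

In cases (a) and (b) we may assume $M=N=n$. Indeed, $\operatorname{opt}$ is at least the average optimal value of the $n\times n$ submatrices, and $(v-\cdot)_+$ is convex and nonincreasing.

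Choose $s$ with $\log^2n=o(s)$ and $Ks=o(n)$. In case (a), choose $\theta=o(1/K)$ with $r^{d+1}\theta\to\infty$. In case (b), put $\theta=1/(Kr)$. Call a rectangle *large* if it satisfies the conditions of Lemma 8.

Let $\delta_k$ be the largest negative part of the average of $\phi_k(z_{ij})$ over a large rectangle. In case (a) with $k>d$, use the largest absolute value instead. Lemmas 6 and 7, applied to multiples of $\pm\phi_k$, show that each $\delta_k\to0$ in probability.

Place all the samples on one probability space. Every subsequence has a further subsequence along which, almost surely:

* $\delta_k\to0$ for every $k$;
* the fraction of entries with $z_{ij}=m$ tends to $\nu(m)$ for every $m$;
* $\operatorname{avg}L_0(z_{ij})$ stays bounded.

It suffices to prove $\liminf\operatorname{opt}\ge v$ for every such outcome.

Pass to a subsequence attaining the lower limit, which we may assume finite. Take feasible matrices $X$ within $o(1)$ of optimal. The third assumption on $L$ bounds $\operatorname{avg}X$. Lemma 8 then gives $X'$ with $\operatorname{avg}\min(X-X',1)\to0$. After a diagonal extraction, there is a sequence $g\ge0$ such that

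$$n^{-2}\sum_{ij:\,z_{ij}=m}x'_{ij}\to\nu(m)g(m)\qquad\text{for every }m.$$

Since $X'$ is a nonnegative combination of large rectangles,

$$\operatorname{avg}\big(\phi_k(z_{ij})x'_{ij}\big)\ge-\delta_k\operatorname{avg}X.$$

Hence $\Delta^kg(0)\ge0$ for every $k$. In case (a), the same reasoning gives $\Delta^kg(0)=0$ for $k>d$, so $g\in\mathcal C_d$ by (2.3).

Choose affine functions $\ell_m\le L(m,\cdot)$, all but finitely many of them zero. There is a constant $c_3$ such that

$$\ell_m(x')\le L(m,x)+c_3\min(x-x',1)\qquad(0\le x'\le x).$$

For $x-x'\le1$ this follows from the slopes. Otherwise, use $\ell_m(x')\le\max(\ell_m(0),\ell_m(x))$ and $L\ge0$.

Averaging gives $\lim\operatorname{opt}\ge\sum_m\nu(m)\ell_m(g(m))$. Each $L(m,\cdot)$ is the supremum of its affine minorants, so

$$\lim\operatorname{opt}\ge\mathbb EL(\xi,g(\xi)).$$

This proves (a).

For (b), let $g_d\in\mathcal C_d$ be the partial sums in (2.3). They increase to $g$. Fix $0<\epsilon<1$, and put $\tilde g=(1-\epsilon)g+\epsilon$ and $\tilde g_d=(1-\epsilon)g_d+\epsilon$. Convexity gives $L(m,\tilde g_d(m))\le L(m,\epsilon)+L(m,\tilde g(m))$. By dominated convergence,

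$$v_\infty\le\mathbb EL(\xi,\tilde g(\xi))\le(1-\epsilon)\mathbb EL(\xi,g(\xi))+\epsilon\,\mathbb EL(\xi,1).$$

Letting $\epsilon\to0$ completes the proof of Theorem 5. □

### 3.3 Remarks and observations

1. In Theorem 1(a) and Theorem 5(a,b), the asymptotically optimal parts are entrywise products of the original parts.
2. Some restriction on $K$ in terms of $n$ is necessary, because rank $n$ fits every nonnegative matrix. Our restriction is within about a factor $\log^2n$ of this barrier.
3. We do not determine where between the exponents $1/3$ and $1/2$ the transition in Theorem 1 occurs. Theorem 5 leaves open the windows $K\asymp r^d$ and $\log K\asymp\sqrt r$, as well as losses that are not convex in the approximant.

## 4 Examples of link functions

### 4.1 Powers and exponentials

The links $e^z$ and $1/(2-z)$ are absolutely monotone on $[0,1]$, so polynomial rank approximates them to any fixed accuracy. A power $z^\alpha$ with $\alpha>0$ has this property exactly when $\alpha$ is an integer. Thus $z^{3/2}$ needs rank $\exp(\Omega(r^{1/3}))$, although it is increasing and convex.

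### 4.2 Concave links in the worst case

Let $h$ be concave and nondecreasing, and let $D$ be the largest gap between $h$ and its chord over $[0,1]$. Members of $\mathcal A$ are convex, so they have error at least $D/2$. The chord raised by $D/2$ belongs to $\mathcal A$ and attains this error. Hence

$$\operatorname{err}_h(r,K)\to D/2\qquad\text{for }r+1\le K\le\exp(o(r^{1/3})).$$

For $h(z)=\sqrt z$ the limit is $1/8$.

### 4.3 Concave links on random inputs

**Corollary 9 (Recovery of the hidden product).** *Let $h:\mathbb N\to\mathbb R_+$ be concave and nondecreasing, and use squared loss in (Q2). Let $g(m)=\gamma_0+\gamma_1m$ be the least-squares regression of $h(\xi)$ on $\xi$. Under the size assumptions of Theorem 5, if $r+1\le K\le\exp(o(\sqrt r))$, then*

$$\operatorname{opt}\to\operatorname{Var}h(\xi)-\lambda\gamma_1^2.$$

*Any feasible $X$ whose loss is within $o(1)$ of optimal satisfies*

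$$\operatorname{avg}\,(x_{ij}-\gamma_0-\gamma_1z_{ij})^2\to0.$$

*Both limits hold in probability.*

*Proof.* We use the identity $\mathbb E[f(\xi)\binom\xi k]=(\lambda^k/k!)\,\mathbb Ef(\xi+k)$. Together with monotonicity and concavity, it gives

$$\gamma_1=\mathbb E[h(\xi+1)-h(\xi)]\ge0,\qquad\gamma_0=\mathbb E\big[h(\xi)-\xi(h(\xi)-h(\xi-1))\big]\ge0.$$

Thus $g\in\mathcal C_1$.

Let $f=h-g$. The sequence $k\mapsto\mathbb Ef(\xi+k)$ is concave and vanishes at $0$ and $1$, so it is nonpositive. Hence $f$ has nonpositive inner product in $L^2(\nu)$ with every member of every $\mathcal C_d$, and is orthogonal to $g$. It follows that

$$v_\infty=v_1=\mathbb Ef(\xi)^2=\operatorname{Var}h(\xi)-\lambda\gamma_1^2.$$

The first claim now follows from §§3.2.1 and 3.2.4.

Put $A=h(Z)$ and $Y=g(Z)$. The midpoint of $X$ and $Y$ has nonnegative rank at most $2K$, so its loss is also at least $v_1-o(1)$. The second claim follows from

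$$\tfrac14\|X-Y\|_F^2=\tfrac12\|A-X\|_F^2+\tfrac12\|A-Y\|_F^2-\big\|A-\tfrac12(X+Y)\big\|_F^2.\qquad\square$$

**Example: Boolean products.** For $h(m)=\min(m,1)$ we have $\gamma_1=e^{-\lambda}$, and the limiting error is

$$e^{-\lambda}-(1+\lambda)e^{-2\lambda}.$$

This is about $0.097$ at $\lambda=1$. The input shows only which entries of $BC$ are nonzero, yet every near-optimal NNMA in this range of ranks determines their values in mean square.

In contrast, the truncated SVD of the same input reaches any fixed positive error at polynomial rank, since polynomials are dense in $L^2(\nu)$.

## 5 Brief literature review

### 5.1 Links and entrywise functions

Links entered low-rank modeling through exponential families [Collins et al., 2001]. Sra and Dhillon [2006] derived iterative updates for links with nonnegative factors. Udell and Townsend [2019] showed that smooth latent variable models have small approximate rank when signs are unrestricted.

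Schoenberg [1942] proved that the continuous entrywise maps preserving positive semidefiniteness in all dimensions are the power series with nonnegative coefficients. Guillot et al. [2017] added constraints on ordinary rank, and Khare [2025] surveys the subject. We know of no earlier classification of this kind for nonnegative rank.

A staircase at the powers of the dimension is known for kernel and random feature regression [Ghorbani et al., 2021]. Its steps are subspaces of polynomials, and its error tends to zero. In Theorem 5 the steps are cones, which causes the plateau.

### 5.2 Lower bounds

The closest earlier results concern decreasing functions. Babai et al. [1986] proved an $\Omega(\sqrt r)$ communication bound for disjointness of independent sparse sets. Razborov's [1992] rectangle lemma underlies the exponential nonnegative rank bounds of Fiorini et al. [2015] and Braun et al. [2015]; see also Braverman and Moitra [2013]. Lemma 4 of Braun et al. gives the first-difference case of Theorem 10(a). Our Definition 2 abstracts the key estimate in Razborov's argument. Lemma 3 is the new step to differences of every order.

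Chattopadhyay et al. [2020] used a disjoint union of equalities to separate approximate nonnegative rank from randomized communication. Their result amounts to a qualitative form of Theorem 1(b) for $h(z)=1-z$, with a smaller exponent. Chattopadhyay et al. [2021] obtained a cubic gap for parity decision trees. Lemma 4 combines the union-of-equalities idea with the standard random construction of extractors.

Lifting theorems [Göös et al., 2016; Kothari et al., 2017] give another route to nonnegative rank bounds. Their gadgets cost a polynomial factor in $r$, and they do not directly address the constraint in (Q1) or the distribution in (Q2).

### 5.3 Other ingredients

Chakrabarti and Regev [2012] showed that most projections of a large set in Gaussian space are close to mixtures of translated Gaussians. Lemma 6(a) is a Poisson counterpart. The device of drawing many vectors from one rectangle appears in Sherstov [2012], and Poisson approximation of random intersection matrices appears in Brennan et al. [2020].

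Lemma 7 adapts the sampling argument of Alon et al. [2003]. The normalization in Theorem 1(c) is the entropy splitting of Csiszár et al. [1990]. The tree construction in §3.2.1 is in the spirit of Håstad and Wigderson [2007].

## 6 Exact nonnegative factorization

When the entries of $BC$ need not be bounded, Lemma 3 gives fully exponential bounds.

**Theorem 10 (Exact factorization).**

*(a) Let $a:\mathbb N\to\mathbb R_+$ satisfy $\Delta^ka(0)<0$, and fix $0\le\delta<2^{-k}|\Delta^ka(0)|$. Let $X\ge0$ be indexed by pairs of subsets of $[r]$, with*

$$|X(x,y)-a(|x\cap y|)|\le\delta\qquad\text{whenever }|x\cap y|\le k.$$

*Then $\operatorname{rank}_+X\ge\exp(\Omega(r))$.*

*(b) Let $h:\mathbb R_+\to\mathbb R_+$ be continuous. If $h\in\mathcal A$ has degree $d$, then $\operatorname{rank}_+h(Z)\le\binom{r+d}d$ whenever $\operatorname{rank}_+Z\le r$. If $h\notin\mathcal A$, there are matrices with $\operatorname{rank}_+Z\le r$ and $\operatorname{rank}_+h(Z)\ge\exp(\Omega(r))$.*

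*Proof.* (a) Let $w=\lfloor r/(2k)\rfloor$, and put $\Gamma(x,y)=|x\cap y|$ for subsets of $[2w-1]$. Let $\omega=(U,V,\{i\})$ be a uniform partition of this set with $|U|=|V|=w-1$. Let $\alpha^0$ and $\beta^0$ choose uniform subsets of $U$ and $V$. Let $\alpha^1$ and $\beta^1$ do the same and then add $i$. Property 1 of Definition 2 holds without error.

For property 2, condition on $V$. This fixes $\beta^0(v)$, and $i$ is uniform in the complement $\bar V$. Let $x$ be a uniform subset of $\bar V$. Put $\sigma_i(x)=1$ if $i\in x$, and $\sigma_i(x)=-1$ otherwise. Then

$$\alpha^1(u)-\alpha^0(u)=2\,\mathbb E_x[u\sigma_i],\qquad\alpha^1(u)+\alpha^0(u)=2\,\mathbb E_xu.$$

For suitable signs, the average over $i$ of $|\alpha^1(u)-\alpha^0(u)|$ equals $2\,\mathbb E_x[uW]$, where $W=w^{-1}\sum_{i\in\bar V}\pm\sigma_i$.

We have $W\le1$ and $\mathbb P(W>\epsilon)\le e^{-\epsilon^2w/2}$. Also $u(x)\beta^0(v)\le1$, since $x$ is disjoint from $V$. Thus $\Gamma$ is an $(\epsilon,2e^{-\epsilon^2w/2})$-gadget for every $\epsilon>0$.

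Take $k$ disjoint copies of the ground set inside $[r]$, so that $\Gamma_k$ is the intersection size. If $\operatorname{rank}_+X\le\frac\epsilon2e^{\epsilon^2w/2}$, then taking the $k$th difference in Lemma 3 gives

$$\Delta^ka(0)\ge-2^k(\delta+7\cdot64^k\epsilon H).$$

This is false for a sufficiently small fixed $\epsilon$.

(b) The first assertion is (2.2). Let $h\notin\mathcal A$. If some sequence $m\mapsto h(\tau m)$ with $\tau>0$ has a negative forward difference at $0$, apply (a) to $Z(x,y)=\tau|x\cap y|$.

Otherwise, (2.3) and (2.4) show that the Bernstein polynomials of $h$ on every interval $[0,T]$ lie in $\mathcal A$. So $h$ is a power series with nonnegative coefficients on $\mathbb R_+$. Infinitely many coefficients are nonzero, since $h\notin\mathcal A$.

The functions $c\mapsto h(bc)$ with $b\ge0$ then span an infinite-dimensional space. Indeed, a finite-dimensional span would be closed under pointwise limits. It would contain every derivative in $b$ at zero, and hence infinitely many monomials. Thus even the ordinary rank of $h(Z)$ is unbounded when $\operatorname{rank}_+Z=1$. □

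For example, $h(z)=z^3-4z^2+6z$ is nonnegative and strictly increasing on $\mathbb R_+$, but $\Delta^2h(0)=-2$. The matrix $[h(|x\cap y|)]$ therefore has rank $O(r^3)$ and nonnegative rank $2^{\Theta(r)}$.
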